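# A Shortcut through Byzantium: A Simple Proof of Bulyan's Leeway Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of El Mhamdi, Guerraoui and Rouault (2018) states that each coordinate of the aggregation rule *Bulyan* is, in expectation, within $\mathcal O(\sigma/\sqrt d)$ of that of an honest gradient. Here $\sigma^2$ bounds the gradient variance and $d$ is the dimension. We prove this bound with **one comparison**, between the values that Bulyan averages and equally many honest values. The proof takes a few lines and uses no earlier robustness result.

The original statement tacitly assumes that the variance is spread evenly over the coordinates, and it is false without such an assumption. We prove it for every coordinate under that assumption, and on average over the coordinates without it. Our constant is explicit, and its dependence on the numbers of honest and Byzantine workers is optimal up to an absolute factor.

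## 1. Introduction

When stochastic gradient descent (SGD) is distributed, a master moves the model according to gradients that it has not computed. Some of the workers who supply them may be *Byzantine*, that is, adversarial. Rules such as Krum (Blanchard et al., 2017) defend the master by comparing the distances between submissions. El Mhamdi et al. (2018) observed that, in high dimension, these distances can conceal a large error on a single coordinate. Their remedy, Bulyan, first selects some of the submissions. It then averages, on each coordinate, the selected values nearest to the median.

Their Proposition 2, which we call the *leeway bound*, concerns the output $Bu$ of this rule. It asserts that, for every coordinate $i$ and every honest gradient $g_k$,

$$\mathbb E\,|Bu[i]-g_k[i]|=\mathcal O(\sigma/\sqrt d).$$

The original proof follows the averaged values one at a time and tries to place each between two honest values. Later analyses of neighboring rules match sorted submissions with sorted honest values (Xie et al., 2018b; Sharma et al., 2027). **But do the averaged values need to be located at all?**

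We show that they do not. By definition, they have the least total distance to the median among all selected sets of their size. It is therefore enough to exhibit one honest set of that size. We choose it with at least half of its values at or beyond the median, so that the same set also controls the median.

With $n$ workers, $f$ of them Byzantine, and with $\sigma_i$ the standard deviation of an honest $i$-th coordinate, this gives

$$\mathbb E\,|Bu[i]-g_k[i]|\le 3\sqrt{2\rho}\;\sigma_i,\qquad \rho=\frac{n-f}{n-4f}.$$

The original proof ends by taking $\sigma_i=\mathcal O(\sigma/\sqrt d)$. Under that convention, our inequality is the leeway bound, for every selection rule and every $n\ge 4f+3$. We also show that neither the convention nor the factor $\sqrt\rho$ can be removed.

Section 2 fixes the model. Section 3 determines how strong a true leeway bound can be. Section 4 proves the bound and does not depend on Section 3. Section 5 compares the proof with earlier ones, and Section 6 closes with credits and an open question.

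## 2. Model

### 2.1. Distributed stochastic gradient descent

We consider one round and condition on the past. Worker $j\in\{1,\dots,n\}$ submits $g_j\in\mathbb R^d$. The honest workers form the set $\mathcal H=\{1,\dots,n-f\}$. Their submissions are i.i.d., with mean the true gradient $g$. We write

$$\sigma_i^2=\operatorname{Var}(g_1[i]),\qquad \sum_{i=1}^d\sigma_i^2=\mathbb E\|g_1-g\|^2\le\sigma^2.$$

All norms are Euclidean.

### 2.2. Adversary

The other $f$ workers submit arbitrary vectors. They may collude, and they may see all the honest submissions before choosing their own.

### 2.3. Gradient aggregation rules

The following notion, due to Blanchard et al. (2017), is not needed for the leeway bound. We use it in Corollary 1.

**Definition 1** ($(\alpha,f)$–Byzantine–resilience). *A rule with output $F$ is $(\alpha,f)$–Byzantine–resilient for the given honest distribution if, against every adversary:*

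1. *$\langle\mathbb E F,g\rangle\ge(1-\sin\alpha)\|g\|^2>0$;*
2. *for $r=2,3,4$, $\mathbb E\|F\|^r$ is at most a linear combination of products of moments of $\|g_1\|$, each product having total order $r$.*

#### 2.3.1. Krum and GeoMed

Given $N$ vectors, both rules return one of least score. Krum scores a vector by the sum of its squared distances to the $N-f-2$ nearest others. GeoMed, the medoid, scores it by the sum of its distances to all the others.

#### 2.3.2. Bulyan

Let $n\ge4f+3$, and set

$$\beta=n-4f,\qquad \theta=\beta+2f,\qquad \rho=\frac{n-f}{\beta}=1+\frac{3f}{\beta}.$$

Thus $\rho\le f+1$ always, and $\rho\le4$ when $n\ge5f$.

Given a rule $\mathcal A$, Bulyan($\mathcal A$) builds a set $\mathcal S$ of $\theta$ workers, one at a time. At each step it runs $\mathcal A$ on the remaining submissions and selects the one nearest to the result.

On coordinate $i$, it takes a selected value $\mathrm{median}[i]$ of least total distance to the selected values. At least half of the selected values are $\ge\mathrm{median}[i]$, and at least half are $\le\mathrm{median}[i]$. Indeed, if more than half were strictly on one side, moving to the nearest of them would lower the total. The output is

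$$Bu[i]=\frac1\beta\sum_{j\in\mathcal M[i]}g_j[i],\qquad 
\mathcal M[i]\in\operatorname*{arg\,min}_{\mathcal R\subseteq\mathcal S,\ |\mathcal R|=\beta}\ \sum_{j\in\mathcal R}\big|g_j[i]-\mathrm{median}[i]\big|.$$

Ties may be broken in any way.

## 3. Limits on any leeway bound

### 3.1. Intuition

A bound on the total variance does not prevent one coordinate from carrying all of it. Even when the variance is spread evenly, the selection step can favor honest gradients that are unusual on a given coordinate. The adversary needs only about $\beta/2$ of them to win the median.

### 3.2. The dependence on $\sigma_i$

Let each honest coordinate be $g[i]\pm\sigma_i$, with independent fair signs. For any output $F$ whatsoever,

$$\sigma_i=\mathbb E|g_1[i]-g_2[i]|\le\mathbb E|F[i]-g_1[i]|+\mathbb E|F[i]-g_2[i]|.$$

So some honest $k$ has $\mathbb E|F[i]-g_k[i]|\ge\sigma_i/2$. Take $\sigma_1=\sigma$ and all the other $\sigma_i$ equal to zero. Then no rule achieves $\mathcal O(\sigma/\sqrt d)$ on the first coordinate. A bound valid for every distribution and every coordinate must involve $\sigma_i$.

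### 3.3. The dependence on $n$ and $f$

**Proposition 1.** *Let $\mathcal A$ be Krum or GeoMed, and fix $n\ge4f+3$. Suppose that*

$$\mathbb E|Bu[i]-g_k[i]|\le C\,\sigma/\sqrt d$$

*holds for every $d$, every coordinate $i$, every honest $k$ and every adversary, whenever $\sigma_1=\dots=\sigma_d=\sigma/\sqrt d$. Then $C\ge\sqrt\rho/6$.*

The attack is given in Appendix A. At the minimal quorum $n=4f+3$, it forces a constant of order $\sqrt n$.

## 4. Leeway reduction by Bulyan

We now prove the bound. The only fact we use about the selection step is that it returns $\beta+2f$ distinct workers.

**Proposition 2** (Leeway bound). *Let $\mathcal A$ be any rule, and let $i$ be any coordinate.*

*(1) For all submissions and every real $c$,*

$$|Bu[i]-c|^2\le\frac9\beta\sum_{j\in\mathcal H}|g_j[i]-c|^2.$$

*(2) For every honest worker $k$,*

$$\mathbb E|Bu[i]-g_k[i]|\le3\sqrt{2\rho}\;\sigma_i .$$

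*In particular, this expectation is $\mathcal O(\sigma/\sqrt d)$ whenever $\sigma_i=\mathcal O(\sigma/\sqrt d)$. Its average over the $d$ coordinates is always at most $3\sqrt{2\rho}\,\sigma/\sqrt d$.*

*Proof.* (1) Put $x_j=g_j[i]-c$ and $m=\mathrm{median}[i]-c$. Changing all signs if necessary, assume $m\ge0$.

Of the $\beta+2f$ selected values, at least half are $\ge m$ and at most $f$ are Byzantine. So at least $\beta$ selected values are honest, and at least $\beta/2$ of the honest selected values are $\ge m$. Let $\mathcal T$ index the $\beta$ largest honest selected values, and let $s=\sum_{j\in\mathcal T}|x_j|$.

At least half of the values in $\mathcal T$ are $\ge m$, so

$$\beta m\le2s\qquad\text{and}\qquad\sum_{j\in\mathcal T}|x_j-m|\le s.$$

The second inequality holds because moving from $0$ to $m$ shortens at least half of the distances by $m$ and lengthens none by more than $m$. Since $\mathcal T$ competes in the minimization that defines $\mathcal M[i]$,

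$$\beta\,|Bu[i]-c|\ \le\ \beta m+\sum_{j\in\mathcal M[i]}|x_j-m|\ \le\ \beta m+\sum_{j\in\mathcal T}|x_j-m|\ \le\ 3s.$$

Cauchy–Schwarz gives $s^2\le\beta\sum_{j\in\mathcal H}x_j^2$, which proves (1).

(2) Part (1) holds for every outcome, so we may take $c=g_k[i]$. Each of its $n-f$ terms has expectation at most $2\sigma_i^2$. Hence

$$\big(\mathbb E|Bu[i]-g_k[i]|\big)^2\le\mathbb E|Bu[i]-g_k[i]|^2\le18\rho\,\sigma_i^2.$$

The claim on the average follows from $\sum_i\sigma_i\le\sqrt d\,\sigma$. □

Two other choices of $c$ give Byzantine–resilience, again with no assumption on $\mathcal A$.

**Corollary 1.** *If $3\sqrt\rho\,\sigma<\|g\|$, then Bulyan($\mathcal A$) is $(\alpha,f)$–Byzantine–resilient with $\sin\alpha=3\sqrt\rho\,\sigma/\|g\|$.*

*Proof.* Take $c=g[i]$ in Proposition 2(1) and sum over $i$. This gives $\mathbb E\|Bu-g\|^2\le9\rho\sigma^2$, and therefore $\langle\mathbb E Bu,g\rangle\ge\|g\|^2-3\sqrt\rho\,\sigma\|g\|$.

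Taking $c=0$ gives $\|Bu\|^2\le9\rho\cdot\frac1{n-f}\sum_{j\in\mathcal H}\|g_j\|^2$. By convexity, $\mathbb E\|Bu\|^r\le(9\rho)^{r/2}\,\mathbb E\|g_1\|^r$ for $r\ge2$. □

El Mhamdi et al. also assert, in their Corollary 1, that Bulyan($\mathcal A$) inherits the angle of $\mathcal A$. Appendix B proves this for Krum with its published angle, and gives a counterexample for general $\mathcal A$. We do not revisit their deduction of convergence from resilience.

## 5. Evaluation

### 5.1. The original proof

El Mhamdi et al. place each averaged value between the values of two honest workers. They distinguish three positions of $g_k[i]$ relative to these two, and sum the corresponding indicator functions over $\mathcal M[i]$. They then take expectations as if the two workers were fixed. Our proof needs none of these steps, and it avoids two errors that they contain.

First, the two honest workers need not exist. Take $n=7$ and $f=1$. Let the selected honest values be $0,0,2,2$, the selected Byzantine value be $3$, and the two unselected values be $0$. GeoMed makes this selection if the last two workers lie far away, in opposite directions, on a second coordinate. Bulyan averages $2,2,3$ and returns $7/3$, which exceeds every honest value.

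Second, an honest gradient chosen by looking at the data need not have the honest distribution. Karimireddy et al. (2022) point out the same issue in the first analysis of Krum. Our set $\mathcal T$ also depends on the data, but we enlarge it to $\mathcal H$ before taking any expectation.

### 5.2. Proofs for neighboring rules

We know of no earlier correct proof for Bulyan as originally defined. The closest results concern other rules.

Xie et al. (2018a, Theorem 5) study MeaMed, which averages the $n-f$ values nearest to the median, and obtain a resilience factor of $\sqrt{10(n-f)}$. This factor grows with $n$ even when $f=0$. Farhadkhani et al. (2022) bound the error of MeaMed by a multiple of the honest diameter.

Xie et al. (2018b) study Phocas, which averages the values nearest to a trimmed mean. Their proof has four stages: an interlacing lemma for order statistics, a variance bound for the center, a rank-by-rank comparison of distances to that center, and the combination of these.

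Sharma et al. (2027) verify a variant of Bulyan whose last step is a plain trimmed mean. They bound the deviation of a trimmed mean by a multiple of the sum of honest absolute deviations, much as we do for Bulyan. To do so, they enumerate the honest positions in the sorted list, prove two inequalities by induction, and obtain two injections. This argument relies on each kept value lying between honest values, which fails for the original rule.

Proposition 2 needs no matching of ranks and no preliminary theorem about the center. It uses one count, the definition of $\mathcal M[i]$, the triangle inequality and Cauchy–Schwarz.

## 6. Concluding remarks

Several ingredients of our proof are known. Comparing a nearest set with an honest set appears in the analyses of Krum (Blanchard et al., 2017), Phocas (Xie et al., 2018b, Lemma 3) and MultiKrum (Bareilles et al., 2026). Counting the honest values beyond a median is classical. Deterministic bounds in terms of the honest empirical variance are the subject of Allouah et al. (2023). Sharma et al. (2027) note, for their variant, that the selection rule plays no role.

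A bound of the same order as ours could be assembled from these ingredients. Our simplification is the choice of $\mathcal T$, which controls both the median and the values around it through the single sum $s$.

A small leeway does not by itself guarantee a good model, since an adversary can do harm while staying within the honest noise (Baruch et al., 2019). Proposition 1 also shows that, in the worst case on one coordinate, selecting with Krum or GeoMed gains at most an absolute factor over selecting arbitrarily. Can another natural selection rule remove the factor $\sqrt\rho$ near the minimal quorum?

## A. Proof of Proposition 1

Section 3.2, with all the $\sigma_i$ equal, gives $C\ge1/2$. This suffices when $f\le2$, since then $\rho\le3$. Assume from now on that $f\ge3$.

### A.1. The attack

Let $e_1,\dots,e_d$ be the standard basis. Set $p=\beta/(n-f-1)$ and $b=\sqrt{p(d-1)}$, with $d$ large enough that $b>1$.

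An honest worker submits $e_1$ with probability $p$. Otherwise it submits a uniformly chosen vector among $\pm be_2,\dots,\pm be_d$, which we call *long*. Every coordinate has variance $p(1-p)$, and we take $\sigma^2=dp(1-p)$. All Byzantine workers submit $e_1$.

Fix an honest $k$, and let $Z$ count the other honest workers who submit $e_1$. Let $\mathcal E$ be the event that $g_k$ is long, that $Z>\beta/2$, and that no two long submissions lie on the same axis.

The variable $Z$ is independent of $g_k$, with mean $\beta$ and variance at most $\beta$. Cantelli's inequality states that $\mathbb P(Z\le\mathbb EZ-t)\le\operatorname{Var}Z/(\operatorname{Var}Z+t^2)$ for $t>0$. It gives $\mathbb P(Z\le\beta/2)\le4/(4+\beta)\le4/7$. A union bound over pairs of workers then yields

$$\mathbb P(\mathcal E)\ge\frac37(1-p)-\frac{n^2}{d-1}.$$

### A.2. The selection

On $\mathcal E$, two copies of $e_1$ are at distance $0$. A copy and a long vector are at distance $L=\sqrt{1+b^2}$. Two long vectors are at distance $\sqrt2\,b>L$.

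At each selection step, $N\ge2f+1$ vectors remain. A score is the sum of the $q$-th powers of the distances to the $\ell$ nearest others. Here $(q,\ell)=(2,N-f-2)$ for Krum and $(q,\ell)=(1,N-1)$ for GeoMed. In both cases $\ell\ge2$.

A copy of $e_1$ scores at most $\ell L^q$, and a long vector scores at least $\ell L^q$. The first inequality is strict if two or more copies remain. The second is strict if exactly one remains. So a copy is selected as long as there is one, and $\mathcal S$ contains $\min(\theta,f+Z)>\theta/2$ copies.

### A.3. The deviation

On $\mathcal E$, the selected first coordinates are zeros and ones, with a strict majority of ones. Their median is $1$, and $\mathcal M[1]$ takes the ones first. Hence $Bu[1]\ge1/2$, while $g_k[1]=0$. Since $3/14>1/5$, for large $d$ we get

$$\mathbb E|Bu[1]-g_k[1]|\ge\frac{\mathbb P(\mathcal E)}2\ge\frac{1-p}5=\frac15\sqrt{\frac{3f-1}{\beta}}\;\frac\sigma{\sqrt d}.$$

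Together with $C\ge1/2$ and $\beta\ge3$, this gives

$$\rho=1+\frac1\beta+\frac{3f-1}\beta\le\frac43+25C^2\le36C^2.\qquad\square$$

Adding one fixed vector to all submissions changes neither the selection nor the deviation. The attack therefore works however large $\|g\|/\sigma$ is.

## B. The angle of the underlying rule

### B.1. Krum's angle is preserved

In our normalization, the angle stated for Krum by Blanchard et al. (2017, Proposition 1) is given by $\sin\alpha=\eta\sigma/\|g\|<1$, where

$$\eta^2=2\left(n-f+\frac{f(n-f-2)+f^2(n-f-1)}{n-2f-2}\right).$$

If $f=0$, Bulyan is the honest average and is unbiased. Otherwise, by Corollary 1 and $\rho\le f+1$, it suffices to check that $\eta^2\ge9(f+1)$.

For $f=1$ we have $n\ge7$, so $\eta^2=2\big(n+1+\frac3{n-4}\big)\ge18$. For $f\ge2$,

$$\eta^2\ge2(3f+3+f+f^2)=2(f+1)(f+3)\ge9(f+1).\qquad\square$$

### B.2. An arbitrary angle need not be

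Take $d=1$, $n=7$ and $f=1$. Let the honest submissions be Bernoulli variables with mean $p$, where $0<p<1/100$. Let $\mathcal A$ discard one largest and one smallest input and average the rest.

On three to seven inputs, at most one of them Byzantine, the output of $\mathcal A$ lies between $0$ and the largest honest input. This gives the moment condition of Definition 1. The output is at least $1/5$ when two given honest inputs equal $1$, so its expectation is at least $p^2/5$. Thus $\mathcal A$ is $(\alpha,1)$–Byzantine–resilient for this distribution, with $1-\sin\alpha=p/5$.

Now let the Byzantine worker submit $0$. Unless at least three honest workers submit $1$, at least three of the five selected values are $0$, and Bulyan($\mathcal A$) returns $0$. Its output never exceeds $1$, so

$$\mathbb E\,Bu\le\binom63p^3<\frac{p^2}5.$$

Hence Bulyan($\mathcal A$) violates the first condition of Definition 1 for the angle $\alpha$. □
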